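# How Many Attributes Are Worth Splitting On? A Cubic Law for Disparate Treatment in Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

The benefit-of-splitting of Wang, Hsu, Diaz and Calmon measures how much the worse-off group gains when a group-blind classifier is replaced by one classifier for each value of a sensitive attribute. It concerns one attribute, whereas a dataset offers many. We ask how many attributes of a single distribution can each have benefit at least $\epsilon$. Let $\tau$ bound the total variation distance between the unlabeled distributions of each attribute's two groups. With unrestricted classifiers there is no limit, even for $\tau=0$. With linear classifiers there is a limit that depends on neither the dimension nor the labels. For logistic regression and $\tau=0$, the largest possible number of balanced attributes is $\Theta(\epsilon^{-3})$. Without any independence assumption, it remains $\widetilde\Theta(\epsilon^{-3})$ for $\tau\le c\epsilon/\log(1/\epsilon)$, is finite for $\tau\le c\epsilon$, and is infinite for $\tau\ge2\epsilon$. For decision trees of depth $D$ and $\tau\le c\epsilon$, it is $\Theta(D\epsilon^{-2})$. These results hold for both the $\ell_1$ loss and the false error rate. We also determine the sharp exponent, $2/3$ in place of $3/4$, in the halfspace case of an inequality of Harsha, Klivans and Meka.

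## 1 Introduction

A model treats groups disparately when its output depends explicitly on a sensitive attribute. Where this is lawful, the usual justification is accuracy. Wang, Hsu, Diaz and Calmon [1] made that justification quantitative. Their *benefit-of-splitting* compares the best group-blind classifier with the best pair of split classifiers, judging each by its worse-off group. Their taxonomy shows that the benefit is greatest when the groups have similar unlabeled distributions but different labeling functions.

That analysis fixes the attribute in advance. The experiments of [1], following [2], give the role to whichever binary feature comes first in the dataset. Any other binary feature could have been chosen, and each choice has its own benefit. All these benefits arise from one distribution and one label, which raises two questions:

1. How many attributes can be worth splitting on in the same data?
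2. How does the answer depend on the hypothesis class and on the similarity of the unlabeled distributions?

If the label is the parity of independent fair attributes and classifiers are unrestricted, every attribute has benefit $1/2$. We show that nothing comparable can happen for the two classes in the real-data experiments of [1]. The table gives the largest number of balanced attributes with benefit at least $\epsilon$ whose unlabeled distributions are within total variation distance $\tau$.

| Range of $\tau$ | Logistic regression | Trees of depth $D$ |
|---|---|---|
| $\tau=0$ | $\Theta(\epsilon^{-3})$ | $\Theta(D\epsilon^{-2})$ |
| $\tau\le c\epsilon/\log(1/\epsilon)$ | $\widetilde\Theta(\epsilon^{-3})$ | $\Theta(D\epsilon^{-2})$ |
| $\tau\le c\epsilon$ | finite | $\Theta(D\epsilon^{-2})$ |
| $\tau\ge2\epsilon$ | $\infty$ | $\infty$ |

Thus, apart from a bounded number of exceptions, every balanced attribute worth splitting on can be predicted from the other features with advantage of order $\epsilon$.

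Logistic regression means $\mathsf{logistic}(w^Tx)$, as in [1]. Its upper bounds extend to every linear class, with or without an intercept. Its lower bounds also allow an intercept under the false error rate. Under the $\ell_1$ loss with an intercept, we do not know whether the exponent 3 is attained.

All the upper bounds reduce to estimating one sum, whose $i$th term is the $i$th centered attribute multiplied by a classifier that cannot see it. For independent attributes we estimate it through noise stability. For dependent attributes the joint law can be far from every product law. There we decompose each classifier by distance to its decision boundary and integrate by parts repeatedly at each scale.

Section 2 defines the count and gives the reduction. Section 3 proves the cubic law, Section 4 treats dependent attributes, and Section 5 states what remains open. The main proofs are in the appendices.

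### 1.1 Related Work

**Fair ML.** Dwork et al. [2] bound the worst-case cost of not decoupling, and Wang et al. [1] give distribution-dependent bounds. Both fix the groups. Ustun et al. [3] select attributes for decoupling algorithmically. Monteiro Paes et al. [4] limit the number of attributes for which the gains of personalization can be *verified* from a sample. Our limits hold with the distribution known, and we know of no earlier bound of this kind.

**Boolean functions.** Let $x$ be uniform on $\{\pm1\}^r$, and let $f_i:\{\pm1\}^r\to\{\pm1\}$ not depend on $x_i$. Harsha, Klivans and Meka [5, Lemma 1.7] proved
$$\Big(\mathbb E\Big|\sum_i x_if_i(x)\Big|\Big)^2\le r+2\sum_i\mathrm{AS}(f_i),$$
where AS is average sensitivity; see also the concurrent work [6]. For halfspaces this bounds the expectation by $O(r^{3/4})$, which would give a count of $O(\epsilon^{-4})$. They suggested that the truth is $O(\sqrt r)$. We show that it is $\Theta(r^{2/3})$. Later progress on their motivating problem, such as [7], concerns the sensitivity of a single polynomial threshold function, whereas our halfspaces are unrelated to each other. We use Peres's noise-stability argument [8], in the form for product measures of Blais, O'Donnell and Wimmer [9].

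**Stability and dependence.** Our sum resembles the error of a leave-one-out estimate. Bounding such errors by sensitivity goes back to Devroye and Wagner [10]. Our cubic lower bound amplifies the familiar failure of leave-one-out at a tied majority vote [11]. Centering a bit at its conditional mean is standard in Stein's method and in spin systems [12]. Lemma 3(c) is a version of the Erdős–Littlewood–Offord inequality [13] for dependent bits. The loss gap in the proof of Lemma 2 is the discrepancy of Mohri and Muñoz Medina [14].

### 1.2 Notation and Definitions

An individual has features $X\in\mathbb R^d$, attributes $S\in\{0,1\}^r$, and a label $Y\in\{0,1\}$. The labeling function is $y=\Pr(Y=1\mid X,S)$. Attributes enter classifiers as signs $\sigma_j=2S_j-1$. When $S_i$ is the sensitive attribute, the input is $Z_i=(X,(\sigma_j)_{j\ne i})$. Put
$$\pi_i=\Pr(S_i=1)\in(0,1),\qquad \xi_i=S_i-\pi_i,\qquad v_i=\pi_i(1-\pi_i),\qquad V=\sum_iv_i .$$
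An attribute is *balanced* if $\pi_i=1/2$. The distance between its unlabeled distributions is
$$\tau_i=\mathrm D_{\mathsf{TV}}(P_{Z_i\mid S_i=0}\,\|\,P_{Z_i\mid S_i=1}),$$
and $\tau$ denotes an upper bound on all the $\tau_i$. If $\tau=0$, then $X,S_1,\dots,S_r$ are mutually independent. The letters $c,C$ denote positive absolute constants that may change from line to line.

For a function $G$ on $\mathbb R^d\times\{0,1\}^r$, let $G^{\oplus j}$ be its value after flipping $S_j$, and let $\Delta_jG=G|_{S_j=1}-G|_{S_j=0}$. Thus $|\Delta_jG|=|G^{\oplus j}-G|$. Let $m_j=\mathbb E[\xi_j\mid Z_j]$. Every integrable random variable $U$ satisfies
$$\mathbb E[\xi_jU]=v_j\big(\mathbb E[U\mid S_j=1]-\mathbb E[U\mid S_j=0]\big).\tag{1}$$
Maximizing over functions of $Z_j$ with values in $[-1,1]$ gives $\mathbb E|m_j|=2v_j\tau_j$.

**Lemma 1** (integration by parts). For bounded $G$,
$$\big|\mathbb E[\xi_jG]-v_j\mathbb E[\Delta_jG]\big|\le\mathbb E\big[|m_j|\max\{|G|,|G^{\oplus j}|\}\big]\le2v_j\tau\|G\|_\infty .$$

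*Proof.* Write $G_s=G|_{S_j=s}$. Since $\Pr(S_j=1\mid Z_j)=\pi_j+m_j$, we have $\mathbb E[\xi_jG\mid Z_j]=v_j(G_1-G_0)+m_j\big((1-\pi_j)G_1+\pi_jG_0\big)$. ∎

We also use the clipping function $\psi(z)=\max\{-1,\min\{1,z\}\}$, which satisfies
$$|z|\le\lambda+z\psi(z/\lambda)\qquad(\lambda>0).\tag{2}$$

## 2 The Benefit-of-Splitting Across Attributes

**Definition 1** ([1]). For a class $\mathcal H$ of $[0,1]$-valued classifiers, the benefit-of-splitting on attribute $i$ is
$$\epsilon_i=\inf_{h\in\mathcal H}\max_{s\in\{0,1\}}L_{i,s}(h)-\max_{s\in\{0,1\}}\inf_{h\in\mathcal H}L_{i,s}(h).$$
Here $L_{i,s}(h)$ is either the $\ell_1$ loss $\mathbb E[\,|h(Z_i)-y|\mid S_i=s]$ or the false error rate (FER)
$$\max\big\{\mathbb E[h(Z_i)\mid Y=0,S_i=s],\ \mathbb E[1-h(Z_i)\mid Y=1,S_i=s]\big\}.$$

Under FER we assume that each label has probability at least $\alpha>0$ in each group. Set $\kappa=2$ for the $\ell_1$ loss and $\kappa=4/\alpha$ for FER.

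We call $\mathcal H$ *linear* if each member has the form $\varphi(w^Tz+w_0)$ with $\varphi:\mathbb R\to[0,1]$ nondecreasing. The class $\mathcal H_{\log}$ consists of all functions $\mathsf{logistic}(w^Tz)$. The class $\mathcal H_D$ consists of decision trees of depth at most $D\ge1$ that query one coordinate at each node.

**Definition 2.** The *splitting number* $\mathsf N_{\mathcal H}(\epsilon,\tau)$ is the supremum, over all dimensions and joint distributions, of the number of balanced attributes with $\epsilon_i\ge\epsilon$ and $\tau_i\le\tau$. Under FER we take $\alpha=1/4$.

Attributes that are not being counted can be moved into $X$. It therefore suffices to bound the average benefit
$$\bar\epsilon=\frac1V\sum_iv_i\epsilon_i .$$
For balanced attributes, $V=r/4$. In general, $V$ is within a factor of two of the expected number of minority groups to which an individual belongs.

**Lemma 2.** Let $\Lambda$ be the supremum of $\mathbb E|\sum_i\xi_iu_i|$ over all functions
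$$u_i=\theta_i\,\mathbb I[h_i(Z_i)>t],\qquad h_i\in\mathcal H,\quad\theta_i\in[-1,1],\quad t\in\mathbb R.$$
Then $\bar\epsilon\le\kappa\Lambda/V$.

*Proof.* See Appendix A. ∎

## 3 The Cubic Law

We begin with identical unlabeled distributions, the case that the taxonomy of [1] finds most favorable to splitting.

**Theorem 1.**

(a) If $\mathcal H$ is linear and $\tau=0$, then $\Lambda\le4V^{2/3}$. Hence $\bar\epsilon\le4\kappa V^{-1/3}$.

(b) For every $0<\epsilon\le1/8$, there is a distribution with at least $2^{-10}\epsilon^{-3}$ independent balanced attributes, each of which has $\epsilon_i\ge\epsilon$ for $\mathcal H_{\log}$ under both performance measures. Under FER, this also holds for logistic regression with an intercept and for the class of all halfspaces. One can take $\alpha=1/4$.

*Proof.* See Appendix B. ∎

The distribution in (b) divides the attributes into about $1/\epsilon$ committees of size about $1/\epsilon^2$. The label records whether some committee's vote is tied. Reversing all votes preserves the label, so a blind logistic regression cannot beat chance. A classifier that knows one member's vote can check whether the rest of that committee leans the other way, as it must in a tie. This gains an advantage of order $\epsilon$, whichever member is chosen.

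**Corollary 1.** Let $x$ be uniform on $\{\pm1\}^r$. The maximum of $\mathbb E|\sum_ix_if_i(x)|$ over $\pm1$-valued halfspaces $f_i$ not depending on $x_i$ is $\Theta(r^{2/3})$.

*Proof.* See Appendix B.3. ∎

## 4 A Taxonomy for Dependent Attributes

Attributes are rarely independent. Replacing them one at a time by independent copies costs $O(r\tau)$ in total variation, so it extends the cubic count only to $\tau=O(\epsilon^4)$. In fact the law persists until $\tau$ is nearly as large as $\epsilon$.

### 4.1 Linear Classifiers

**Theorem 2.** Let $\mathcal H$ be linear, let the joint distribution be arbitrary, and put $\delta=\min\{1,V^{-1/3}+\tau\}$. Then
$$\bar\epsilon\le C\kappa\,\delta\log(2/\delta).$$

*Proof.* See Appendices C.1–C.3. ∎

With very many attributes, the logarithm can be removed.

**Theorem 3.** Let $\mathcal H$ be linear and let the attributes be balanced. If $n\ge2$ is an integer and $r\ge2n^{2n+1}$, then
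$$\bar\epsilon\le C\kappa\,(\tau+n^{-1/2}).$$

*Proof.* See Appendix C.4. ∎

### 4.2 Decision Trees and the Threshold

**Proposition 1.** For $\mathcal H_D$ and any joint distribution, $\bar\epsilon\le\kappa\big(\sqrt{6D/V}+2\tau\big)$.

**Proposition 2.** For every $D\ge1$, odd $n$ and $\tau\in[0,1]$, there is a distribution with $(D+1)n$ balanced attributes such that $\tau_i\le\tau$ and $\epsilon_i\ge\tau/2$ for all $i$, for $\mathcal H_D$ under both measures. If $\tau=0$, then also $\epsilon_i\ge(12n)^{-1/2}$. When $D=1$, these bounds hold as well for the classes and measures in Theorem 1(b). Both labels have probability $1/2$ in every group.

*Proof of both propositions.* See Appendix C.5. ∎

For $0<\epsilon\le1/8$, these results give the table in the introduction.

- If $\tau=0$, Theorem 1 gives $\mathsf N_{\mathcal H_{\log}}=\Theta(\epsilon^{-3})$.
- If $\tau\le c\epsilon/\log(1/\epsilon)$, Theorem 2 forces $V^{-1/3}\ge c\epsilon/\log(1/\epsilon)$. Every linear class therefore has $\mathsf N_{\mathcal H}=O(\epsilon^{-3}\log^3(1/\epsilon))$.
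- If $\tau\le c\epsilon$, Theorem 3 with $n=\lceil C\epsilon^{-2}\rceil$ gives $\mathsf N_{\mathcal H}\le\exp(C\epsilon^{-2}\log(1/\epsilon))$ for every linear class. Propositions 1 and 2 give $\mathsf N_{\mathcal H_D}=\Theta(D\epsilon^{-2})$.
- If $\tau\ge2\epsilon$, letting $n\to\infty$ in Proposition 2 gives $\mathsf N_{\mathcal H_{\log}}=\mathsf N_{\mathcal H_D}=\infty$.

Wang et al. conjecture that richer classes benefit less from splitting when the unlabeled distributions are far apart. When they are close, the worst-case count moves in the opposite direction: it grows linearly with tree depth.

## 5 Conclusion and Future Work

Any one attribute can have similar unlabeled distributions and a large benefit-of-splitting. For linear classifiers and shallow trees, only boundedly many balanced attributes can have both. The bound disappears when the distance between the unlabeled distributions reaches the order of the benefit.

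Two gaps remain. First, for the $\ell_1$ loss with a free intercept, we obtain only $c\epsilon^{-2}\le\mathsf N(\epsilon,0)\le C\epsilon^{-3}$. The lower bound comes from a majority label: split classifiers are perfect, while a blind one must guess whenever the other attributes are tied. Second, we do not know whether the logarithm in Theorem 2 is needed. Removing it would replace the exponential bound in the range $\tau\le c\epsilon$ by a cubic one.

## Appendix A: Proof for Section 2

Using a nearly optimal classifier for group 0 on both groups shows that
$$\epsilon_i\le\sup_{h\in\mathcal H}|L_{i,1}(h)-L_{i,0}(h)|.$$
So fix $h_1,\dots,h_r\in\mathcal H$. It suffices to prove $\sum_iv_i|L_{i,1}(h_i)-L_{i,0}(h_i)|\le\kappa\Lambda$. Note that the definition of $\Lambda$ includes the constant functions $u_i=\theta_i$, by taking $t<0$.

For the $\ell_1$ loss, let $\theta_i$ be the sign of $L_{i,1}(h_i)-L_{i,0}(h_i)$, and let $e_t=\mathbb I[y>t]$. Then
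$$|h_i-y|=\int_0^1\big(e_t+(1-2e_t)\mathbb I[h_i>t]\big)\,dt .$$
By (1), the sum to be bounded equals
$$\int_0^1\mathbb E\Big[e_t\sum_i\theta_i\xi_i+(1-2e_t)\sum_i\theta_i\xi_i\mathbb I[h_i>t]\Big]dt\le2\Lambda .$$

For FER, fix $a\in\{0,1\}$ and let $R_{i,s}=\mathbb E[h_i\mid Y=a,S_i=s]$. By (1),
$$\mathbb E\big[\xi_i\mathbb I[Y=a](h_i-R_{i,0})\big]=v_i\Pr(Y=a\mid S_i=1)(R_{i,1}-R_{i,0}).$$
Multiply by the sign of $R_{i,1}-R_{i,0}$, sum over $i$, and write $h_i=\int_0^1\mathbb I[h_i>t]\,dt$. This gives $\alpha\sum_iv_i|R_{i,1}-R_{i,0}|\le2\Lambda$. The FER gap is at most the sum of the gaps for $a=0$ and $a=1$. ∎

## Appendix B: Proofs for Section 3

### B.1 Proof of Theorem 1(a)

Since $\mathbb E|\xi_i|=2v_i$, we always have $\Lambda\le2V$. So assume $V\ge1$. Condition on $X$. Then $u_i=\theta_if_i$, where $f_i$ is a $\{0,1\}$-valued halfspace in the independent bits $(S_j)_{j\ne i}$.

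Let $q=\lceil V^{2/3}\rceil$ and $\rho=1-1/q$. Obtain $S'$ from $S$ by resampling each bit independently with probability $1/q$, and put $Tf=\mathbb E[f(S')\mid S]$. In the orthonormal basis $\chi_A=\prod_{j\in A}\xi_j/\sqrt{v_j}$, we have $T\chi_A=\rho^{|A|}\chi_A$. Every $\{0,1\}$-valued halfspace $f$ satisfies
$$\mathbb E|f-Tf|=2\sum_A(1-\rho^{|A|})\hat f(A)^2=\Pr(f(S)\ne f(S'))\le q^{-1/2}.\tag{3}$$

The inequality is Peres's, and we recall its proof. Take two independent copies of $S$ and assign the coordinates independently to $q$ uniformly random bins. Let $q$ fair signs select which copy each bin uses. Flipping a uniformly chosen sign produces a pair distributed as $(S,S')$. Given the copies and the bins, $2f-1$ is a halfspace in the $q$ signs, so it is monotone in each. The probability that a sign is pivotal is therefore the absolute value of its first-order Fourier coefficient. These sum to at most $\sqrt q$, by Bessel's inequality and Cauchy–Schwarz. This proves (3).

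Since $\xi_i$ is independent of $f_i-Tf_i$, (3) gives
$$\mathbb E\Big|\sum_i\theta_i\xi_i(f_i-Tf_i)\Big|\le2V/\sqrt q .$$
The coefficient of $\chi_B$ in $\sum_i\theta_i\xi_iTf_i$ is $\sum_{i\in B}\theta_i\sqrt{v_i}\,\rho^{|B|-1}\hat f_i(B\setminus\{i\})$. Apply Cauchy–Schwarz, the inequality $k\rho^{2k}\le q(1-\rho^k)$, and (3):
$$\mathbb E\Big(\sum_i\theta_i\xi_iTf_i\Big)^2\le\sum_iv_i\sum_A(1+|A|)\rho^{2|A|}\hat f_i(A)^2\le V(1+\sqrt q/2).$$
Because $V^{2/3}\le q\le2V^{2/3}$, we conclude that
$$\Lambda\le2V/\sqrt q+\sqrt{V(1+\sqrt q/2)}\le4V^{2/3}.\qquad∎$$

### B.2 Proof of Theorem 1(b)

Let $b$ be the largest even integer at most $1/(32\epsilon^2)$, so that $b\ge1/(64\epsilon^2)$. Put
$$\beta=2^{-b}\binom b{b/2}\in\big[(2b)^{-1/2},b^{-1/2}\big],\qquad n=\Big\lceil\frac1{2\beta}\Big\rceil,\qquad Q=(1-\beta)^{n-1}\ge\frac12 .$$
There is no feature $X$. Take $r=nb\ge b^{3/2}/2\ge2^{-10}\epsilon^{-3}$ independent fair signs, divided into $n$ blocks of size $b$. Let $Y=1$ exactly when some block sums to zero. In every group, $\Pr(Y=0)=(1-\beta)^n\in[1/4,e^{-1/2}]$.

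*Blind classifiers.* The law of $(\sigma,Y)$ is invariant under $\sigma\mapsto-\sigma$. For $h\in\mathcal H_{\log}$ we have $h(z)+h(-z)=1$, so $\mathbb E[h\mid Y]=1/2$. The population $\ell_1$ loss and both population error rates equal $1/2$.

For a halfspace, or a logistic regression with an intercept, $h(z)+h(-z)$ is either always at least 1 or always at most 1. Hence one of the two population error rates is at least $1/2$. Each population quantity is an average of the corresponding group quantities, so in every case $\max_sL_{i,s}(h)\ge1/2$.

*Split classifiers.* Let $B$ be the block containing $i$. In each group $\sigma_i$ is constant, and we use
$$h=\mathbb I\Big[\sigma_i\sum_{j\in B\setminus\{i\}}\sigma_j<0\Big].$$
The sum is odd, so $h$ is a pointwise limit of members of $\mathcal H_{\log}$. It equals 1 with probability $1/2$, and it equals 1 whenever $B$ is tied. Within either group,
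$$\Pr(h=1,Y=0)=(\tfrac12-\beta)Q,\qquad\Pr(h=0,Y=1)=\tfrac12(1-Q).$$
The $\ell_1$ loss is therefore $\frac12-\beta Q$. The two error rates are
$$\frac{1/2-\beta}{1-\beta}\le\frac12-\frac\beta2,\qquad\frac{(1-Q)/2}{1-Q+\beta Q}\le\frac12-\frac{\beta Q}2 .$$
Under both measures, $\epsilon_i\ge\beta/4\ge\epsilon$. ∎

### B.3 Proof of Corollary 1

Since $\sum_i\sigma_if_i=4\sum_i\xi_i\mathbb I[f_i=1]-\sum_i\sigma_i$, the upper bound follows from Theorem 1(a).

For the lower bound, use the construction above with any even $b$, and let $f_i=\operatorname{sign}\sum_{j\in B\setminus\{i\}}\sigma_j$. The loss computation gives $\mathbb E[(1-2Y)\sigma_if_i]=2\beta Q\ge\beta$. Hence $\mathbb E|\sum_i\sigma_if_i|\ge\beta r\ge cr^{2/3}$, since $r=\Theta(b^{3/2})$. For other values of $r$, take the largest construction that fits and pad it with constant $f_i$. By Jensen's inequality, padding does not decrease the expectation. ∎

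## Appendix C: Proofs for Section 4

### C.1 Influences and Anti-concentration

**Lemma 3.** Let $J\subseteq\{1,\dots,r\}$ be nonempty. Put $V_J=\sum_{j\in J}v_j$ and $\gamma_J=V_J^{-1/2}+\tau$, and let $\zeta=b(X)+\sum_jw_jS_j$.

(a) For any fixed signs, $\mathbb E|\sum_{j\in J}\pm\xi_j|\le2\gamma_JV_J$.

(b) For nondecreasing $\Psi:\mathbb R\to[0,1]$, we have $\sum_{j\in J}v_j\mathbb E|\Delta_j\Psi(\zeta)|\le4\gamma_JV_J$.

(c) If $|w_j|\ge1$ for all $j\in J$, then $\Pr(\zeta\in[z,z+1])\le12\gamma_J$ for every $z$.

*Proof.* Let $U$ be the sum in (a). By (2) and Lemma 1, $\mathbb E|U|\le\lambda+V_J/\lambda+2\tau V_J$. Take $\lambda=\sqrt{V_J}$.

For (b), give $\xi_j$ the sign of $w_j$ in $U$, which is also the sign of $\Delta_j\Psi(\zeta)$. Lemma 1 bounds the left side by $\mathbb E[U\Psi(\zeta)]+2\tau V_J$. Now apply (a).

For (c), let $\Psi$ rise linearly from 0 to 1 on $[z-1,z+2]$. When $\zeta\in[z,z+1]$, every $j\in J$ has $|\Delta_j\Psi(\zeta)|\ge1/3$. Now apply (b). ∎

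For a linear class, it suffices to bound $\mathbb E|\sum_i\xi_iu_i|$ when
$$u_i=\theta_i\mathbb I[\zeta_i>0],\qquad\zeta_i=b_i(X)+\sum_jw_{ij}S_j,\qquad w_{ii}=0,\quad w_{ij}\ne0\ \ (j\ne i).\tag{4}$$
Indeed, every level set is an open or closed halfspace, possibly trivial. Subtract $\eta(1+\sum_{j\ne i}S_j)$ from the score of an open halfspace, or add it to that of a closed one. Then let $\eta\downarrow0$ and use dominated convergence.

### C.2 The Estimate at One Scale

Theorem 2 follows from $\Lambda\le2V$ when $\delta>1/2$. So assume $\delta\le1/2$, and put $\lambda=\delta V$. Then
$$\tau\le\delta,\qquad V\ge\delta^{-3},\qquad V/\delta\le\lambda^2.\tag{5}$$

For each $i$, list the indices $j\ne i$ by decreasing $|w_{ij}|$. Let $J_i$ be the shortest initial segment with $V_{J_i}\ge\delta^{-2}$. It exists by (5), and it satisfies $V_{J_i}\le2\delta^{-2}$ and $\gamma_{J_i}\le2\delta$. Rescale $\zeta_i$ so that $|w_{ij}|\ge1$ for $j\in J_i$ (the *heavy* weights) and $|w_{ij}|\le1$ otherwise (the *light* weights).

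Let $\omega_*(z)=1/(1+z^2)$. Fix a scale $M\ge1$ and an envelope $\omega$. The envelope is either $\omega_*$ or, provided $M\ge1/\delta$, the constant 1. Write $\omega_i=\omega(\zeta_i/M)$. In both cases,
$$\mathbb E\,\omega_i\le C\delta M.\tag{6}$$
For $\omega_*$, this follows by summing Lemma 3(c) over unit intervals. Both envelopes satisfy $|\omega'|\le\omega_*\le\omega$, so $\omega(z+t)\le e^{|t|}\omega(z)$.

Call $F=\sum_i\xi_ig_i(\zeta_i/M)$ *admissible* if the $g_i$ are smooth, $|g_i|\le\omega$, and $|g_i^{(k)}|\le\omega_*$ for all $k\ge1$.

**Lemma 4.** Every admissible sum satisfies $\mathbb E|F|\le C\lambda$.

*Proof.* The light part of $\Delta_jF$ is again a multiple of an admissible sum. We use this to set up a contracting recursion.

*Step 1: heavy weights.* Put
$$H_i=\sum_{j\in J_i}v_j|\Delta_j\arctan(\zeta_i/M)|.$$
If $|g'|\le\omega_*$, then $\sum_{j\in J_i}v_j|\Delta_jg(\zeta_i/M)|\le H_i$. We have $H_i\le C\delta^{-2}$ everywhere, and $\mathbb EH_i\le C/\delta$ by Lemma 3(b).

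Since $\mathbb E[|\xi_i|\mid Z_i]\le2v_i+|m_i|$, every bounded nonnegative function $G$ of $Z_i$ satisfies
$$\mathbb E[|\xi_i|G]\le2v_i(\mathbb EG+\tau\|G\|_\infty).\tag{7}$$
Applying this to $H_i$ and using (5) gives
$$\sum_i\mathbb E[(v_i+|\xi_i|)H_i]\le CV/\delta\le C\lambda^2.\tag{8}$$

*Step 2: slowly varying weights.* Define functions of $(X,S)$ by
$$W=\lambda M+\sum_iv_i\omega_i,\qquad\Theta=\frac{8W}M,\qquad p_{j,+}=p_{j,-}=\frac{v_j\omega_j}{2W},\qquad\Gamma_j=\frac1W\sum_iv_i|\Delta_j\omega_i|.$$
Then $\Theta\ge8\lambda$ and $\sum_{j,\pm}p_{j,\pm}\le1$ at every point. Also $\mathbb E\Theta\le C\lambda$ by (6). Changing first the numerators and then the denominator of the $p_{i,\pm}$ shows that
$$|\Delta_jW|\le\Gamma_jW,\qquad\sum_{i,\pm}|\Delta_jp_{i,\pm}|\le2\Gamma_j.\tag{9}$$
For $j\notin J_i$ we have $|\Delta_j\omega_i|\le(e^{1/M}-1)\omega_i\le2\omega_i/M$. Separating light and heavy pairs, and using (6) and (8), gives
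$$\mathbb E\sum_jv_j\omega_j\Gamma_j\le\mathbb E\Big[\frac{2W}M+\frac1\lambda\sum_iv_iH_i\Big]\le C\lambda.\tag{10}$$

*Step 3: differences of admissible sums.* Given an admissible $F$, define $F_{j,\pm}$ by replacing each $g_i$ with
$$g_i^{j,\pm}(z)=\frac M2\big(g_i(z\pm w_{ij}/M)-g_i(z)\big)\,\mathbb I[j\notin J_i].$$
This function and all its derivatives are bounded by $\frac M2\int_0^{1/M}e^t\omega_*(z)\,dt\le\omega_*(z)$. Hence $F_{j,\pm}$ is admissible.

Now
$$\Delta_jF=g_j(\zeta_j/M)+\sum_{i\ne j}\xi_i\Delta_jg_i(\zeta_i/M).$$
In the last sum, the terms with $j\notin J_i$ add up to $\frac2MF_{j,+}$ if $S_j=0$, and to $-\frac2MF_{j,-}$ if $S_j=1$. Therefore
$$\frac1\Theta\sum_jv_j\omega_j|\Delta_jF|\le\frac{V+\sum_i|\xi_i|H_i}{8\lambda}+\frac12\sum_{j,\pm}p_{j,\pm}|F_{j,\pm}|.\tag{11}$$

*Step 4: the recursion.* For a word $a$ in the letters $(j,\pm)$, let $F_a$ be the admissible sum obtained by applying Step 3 successively. Let $p_a$ be the product of the corresponding weights. Put
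$$A_n=\mathbb E\sum_{|a|=n}p_a|F_a|.$$
Then $A_0=\mathbb E|F|$. Since $\sum_{|a|=n}p_a\le1$ everywhere, $A_n\le r$. Telescoping the products and using (9) gives $\sum_{|a|=n}|\Delta_jp_a|\le2n\Gamma_j$.

Let $\psi_a=\psi(F_a/\Theta)$. For $s,t>0$ we have $|\psi(z/s)-\psi(z/t)|\le|s-t|/\max\{s,t\}$. Hence, by (9),
$$|\Delta_j(p_a\psi_a)|\le|\Delta_jp_a|+p_a\Gamma_j+p_a|\Delta_jF_a|/\Theta .$$
By (2), $p_a|F_a|\le p_a\Theta+F_ap_a\psi_a$. Expand the factor $F_a$ in the last term and apply Lemma 1 to each summand. The coefficient of $\xi_j$ in $F_a$ does not depend on $S_j$ and is at most $\omega_j\le1$ in absolute value. The errors from Lemma 1 therefore total at most
$$\sum_j\mathbb E\Big[|m_j|\sum_{|a|=n}(p_a+p_a^{\oplus j})\Big]\le4\tau V\le4\lambda .$$
It follows that
$$A_n\le\mathbb E\Theta+4\lambda+(2n+1)\,\mathbb E\sum_jv_j\omega_j\Gamma_j+\mathbb E\sum_{|a|=n}\frac{p_a}\Theta\sum_jv_j\omega_j|\Delta_jF_a| .$$
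By (5), (8), (10) and (11),
$$A_n\le C(n+1)\lambda+\tfrac12A_{n+1}.$$
Iterating, and using $2^{-n}A_n\to0$, gives $A_0\le C\lambda$. ∎

### C.3 Proof of Theorem 2

Fix a Schwartz probability density $K$ whose Fourier transform is supported in $[-1/2,1/2]$. For example, normalize the square of a nonzero real Schwartz function with Fourier support in $[-1/4,1/4]$. Let $\Phi$ be its distribution function, and put $g(z)=\Phi(z)-\Phi(z/2)$. Then $g$ is also Schwartz, with Fourier support in $[-1/2,1/2]$.

For $f\in\{K,g\}$ and every $n\ge0$, Fourier inversion gives
$$(1+z^2)|f^{(n)}(z)|\le\big\|(1-\partial_\nu^2)(\nu^n\hat f(\nu))\big\|_{L^1}\le C(1+n^2)2^{-n}\le C .$$
After division by an absolute constant, $g$ therefore meets the admissibility conditions with envelope $\omega_*$, and $\Phi$ meets them with envelope 1.

Let $k=\lceil\log_2(1/\delta)\rceil$, and write
$$\mathbb I[z>0]=\big(\mathbb I[z>0]-\Phi(z)\big)+\sum_{l=0}^{k-1}g(z/2^l)+\Phi(z/2^k).$$
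Substitute this into $\sum_i\xi_i\theta_i\mathbb I[\zeta_i>0]$. The first term is bounded by $C\omega_*(z)$, so it contributes at most $C\lambda$ by (6) with $M=1$ and (7). Each of the other $k+1$ terms contributes at most $C\lambda$ by Lemma 4. Thus $\Lambda\le C\delta V\log(2/\delta)$, and Lemma 2 finishes the proof. ∎

### C.4 Proof of Theorem 3

We approximate the sum by a few of its terms, and then find many attributes that those terms treat almost interchangeably.

Take $u_i$ as in (4), and put $F=\frac1r\sum_j\sigma_ju_j$. By sampling indices independently, we can fix a multiset $I$ of $n$ indices such that $F_I=\frac1n\sum_{i\in I}\sigma_iu_i$ satisfies $\mathbb E|F-F_I|\le n^{-1/2}$. With $\phi=\operatorname{sign}F_I$,
$$\mathbb E|F|\le\mathbb E[\phi F]+2n^{-1/2}.\tag{12}$$

For each $i\in I$, sort the indices $j$ by $w_{ij}$, and cut the list into at most $n^2$ consecutive runs of length at most $2r/n^2$. Take the common refinement of these partitions, and make each element of $I$ a singleton. This leaves at most $n^{2n}+n\le r/n$ cells. Choose $j$ uniformly from all indices, and $k$ uniformly from the cell of $j$. Let $T$ exchange $S_j$ and $S_k$.

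Because the attributes are balanced, flipping one of them changes the law of $(X,S)$ by at most $\tau$ in total variation. The map $T$ flips two attributes on $\{S_j\ne S_k\}$ and is the identity elsewhere. For fixed $j,k$ and $|G|\le1$, it follows that
$$|\mathbb E[G\circ T]-\mathbb EG|\le4\tau.\tag{13}$$

For $j\ne k$, let $B_{jk}$ be the event that some $u_i$ with $i\in I$ takes different values at $(S_j,S_k)=(1,0)$ and $(0,1)$, the other variables being fixed. Since $j,k\notin I$, this event contains $\{\phi\ne\phi\circ T\}$. It does not depend on $S_j$ or $S_k$, so
$$\Pr(B_{jk})\le4\Pr(B_{jk},\,S_j=S_k=0)+4\tau .$$
On the last event there is an $i\in I$ for which exactly one of $w_{ij},w_{ik}$ exceeds $-\zeta_i$. The threshold $-\zeta_i$ then divides the run containing $j$. For given $i$ and $(X,S)$, it divides at most one run. Averaging over $j$ and $k$ gives
$$\Pr(\phi\ne\phi\circ T)\le8/n+4\tau.\tag{14}$$

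Since $u_j$ does not depend on $S_j$, we have $|u_j\circ T-u_j|\le|\Delta_ku_j|$. So (13) yields
$$\mathbb E[\phi\sigma_ju_j]\le\mathbb E[\phi\sigma_ku_j]+\mathbb E|\Delta_ku_j|+2\Pr(\phi\ne\phi\circ T)+4\tau .$$
Average over $k$ in the cell $J$ of $j$. By Lemma 3(a) and (b), the first two terms are at most $C(|J|^{-1/2}+\tau)$. The average of $|J|^{-1/2}$ over $j$ is $\frac1r\sum_J|J|^{1/2}\le n^{-1/2}$, by Cauchy–Schwarz. Together with (12) and (14), this gives $\mathbb E|F|\le C(\tau+n^{-1/2})$. Now apply Lemma 2. ∎

### C.5 Proofs of Propositions 1 and 2

*Proposition 1.* Flipping an attribute changes the output of a tree only if that attribute is queried on the current path. Hence $\sum_jv_j|\Delta_ju_i|\le D/4$ everywhere. For $F=\sum_i\xi_iu_i$, this gives
$$\sum_jv_j\mathbb E|\Delta_jF|\le V+\frac D4\sum_i\mathbb E|\xi_i|\le\frac32DV .$$
By (2) and Lemma 1, $\mathbb E|F|\le\lambda+3DV/(2\lambda)+2\tau V$ for every $\lambda>0$. Optimizing gives $\Lambda\le\sqrt{6DV}+2\tau V$, and Lemma 2 applies. ∎

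*Proposition 2.* Let $U$ be a hidden fair sign. Given $U$, draw independent signs $\chi_1,\dots,\chi_n$ with mean $\tau U$. Then draw $n$ blocks of $D+1$ signs independently, the $l$th uniformly subject to having product $\chi_l$. Let $Y=\mathbb I[\sum_l\chi_l>0]$. There is no feature $X$.

Since $|\mathbb E[\sigma_i\mid U,Z_i]|=\tau$, we have $\tau_i=\mathbb E|\mathbb E[\sigma_i\mid Z_i]|\le\tau$.

Any $D$ attributes are uniform and independent of $(\chi_1,\dots,\chi_n)$. The leaf reached by a blind tree is therefore independent of the fair bit $Y$. Its population $\ell_1$ loss is $1/2$ and its population error rates sum to 1. So its worst-group loss is at least $1/2$ under both measures.

If $i$ lies in block $l$, a split tree can query the other $D$ attributes of that block and output $\mathbb I[\chi_l=1]$. By symmetry, its $\ell_1$ loss and both its error rates, in both groups, equal
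$$\frac12-\frac1{2n}\,\mathbb E\Big|\sum_l\chi_l\Big| .$$
The expectation is at least $\mathbb E[U\sum_l\chi_l]=n\tau$. When $\tau=0$, the sum has second moment $n$ and fourth moment at most $3n^2$, so the expectation is at least $\sqrt{n/3}$ by Hölder's inequality.

Finally, let $D=1$. The law of $(\sigma,Y)$ is then invariant under $\sigma\mapsto-\sigma$, so the bound on blind classifiers in Appendix B.2 applies. The split classifiers $\mathbb I[\pm\sigma_j>0]$ are limits of members of $\mathcal H_{\log}$. ∎
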